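\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\uc}{\underline{c}}
\newcommand{\uu}{\underline{u}}
\newcommand{\uU}{\underline{U}}
\newcommand{\uv}{\underline{v}}
\newcommand{\uV}{\underline{V}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uy}{\underline{y}}
\newcommand{\uY}{\underline{Y}}
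\newcommand{\uZ}{\underline{Z}}
\newcommand{\oPe}{\overline{P}_e}
\newcommand{\rbmd}{R_{\text{BMD}}}
\newcommand{\hbmd}{H_{\text{BMD}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Achievable Information Rates for Probabilistic Amplitude Shaping with a Prescribed Linear Code: A Reduction to the Binary Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic amplitude shaping (PAS) adds constellation shaping to an existing binary code.
Its achievable information rates, however, are usually derived for codes drawn at random, as in the sign-coding theorems of G\"ultekin, Alvarado, and Willems.
We extend these theorems to a prescribed binary linear code, used with a random interleaver, a random sign offset, and some random check bits.
Let $\lambda$ be the equivocation of the code, per channel symbol, on the binary symmetric channel (BSC) whose capacity equals the code rate.
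On a discrete memoryless channel, symbol-metric decoding achieves every rate $R$ with $H(A)\le R<I(X;Y)-2\lambda$, where $H(A)$ is the amplitude entropy.
Bit-metric decoding does the same with the bit-metric rate in place of $I(X;Y)$.
On some channel, a loss of $\lambda$ is unavoidable.
Every sequence of linear codes that achieves the BSC capacity therefore loses nothing, and it needs only an arbitrarily small fraction of check bits.
The underlying bound on the average error probability of symbol-metric decoding holds for all shapers and all channels, with or without memory.
The main tool is an extension of Mrs.\ Gerber's lemma to the sum of two independent binary vectors, one of which is randomly interleaved, under a min-entropy assumption on the other.
We do not address decoding complexity.
\end{abstract}

\section{Introduction}
A coded modulation scheme has to protect its data against noise and to give the channel inputs a suitable distribution.
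Probabilistic amplitude shaping (PAS)~\cite{BSS} assigns these tasks to separate components.
A shaper selects the amplitudes, and a systematic binary forward error correction (FEC) code supplies parity bits that are sent as signs.
Much of the appeal of PAS is that the FEC code can be an existing one, designed without reference to the constellation or the shaper.

The coding theorems for PAS do not reflect this feature.
Achievable information rates (AIRs) were obtained in~\cite{BochPS,Amjad,GAW,MB} by averaging over random codes.
G\"ultekin, Alvarado, and Willems~\cite{GAW} set out to reduce the amount of randomness.
They fixed the amplitudes and the information signs, but all parity signs still come from a random code.
Their theorems show that good sign-codes exist, and leave open whether any given code is one of them.

In this work, we answer that question in terms of a single number, the equivocation of the code on a binary symmetric channel (BSC).
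After random interleaving, and with a random offset and some random check bits, this number determines the worst-case rate loss of PAS to within a factor of two.
In particular, the rates of~\cite{GAW} are achieved with Reed--Muller codes, with polar codes designed for the BSC, and with any other linear codes that achieve the BSC capacity.

Section~\ref{sec:related} reviews earlier results and describes our contribution.
Section~\ref{sec:prelim} defines the BSC loss of a code and states the entropy inequality on which the paper rests.
Section~\ref{sec:setup} builds a sign-code from a prescribed code, and Section~\ref{sec:airs} gives its AIRs together with a converse.
Section~\ref{sec:conc} concludes.
The proofs are in the appendices.

\section{Related Work and Our Contribution}\label{sec:related}
\subsection{Notation}
Random variables are written in upper case, their values in lower case, and vectors are underlined.
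We write $p(\cdot)$ for probability mass functions and take logarithms to base two.
The binary entropy function is $h$, its inverse on $[0,1/2]$ is $h^{-1}$, and $a*b=a(1-b)+b(1-a)$.
Binary vectors are added modulo two.
For $0\le\theta\le1/2$, the vector $\uZ_\theta\in\F^N$ has independent Bernoulli($\theta$) entries and is independent of all other variables.
A permutation $\Pi$ acts on a vector by moving coordinate $i$ to position $\Pi(i)$.

\subsection{Probabilistic Amplitude Shaping: Model and Achievable Rates}
A channel input $X=SA$ consists of a sign $S$ and an amplitude $A$ from an alphabet $\calA$ of size $2^m$.
The amplitude is labeled by bits $B_1,\dots,B_m$.
In a block of $n$ symbols, the amplitudes carry about $nH(A)$ information bits, and $\gamma n$ of the signs carry further information.
The rate is thus $R=H(A)+\gamma$.

Suppose that the channel is memoryless and that $S$ is uniform and independent of $A$.
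By~\cite[Thms.~1 and~2]{GAW}, random sign-coding with symbol-metric decoding (SMD) achieves $R$ if
\begin{equation}
H(A)+\gamma\le I(X;Y)=H(A)+1-H(X|Y). \label{eq:oldsmd}
\end{equation}
By~\cite[Thms.~3 and~4]{GAW}, it achieves $R$ with bit-metric decoding (BMD) if
\begin{equation}
H(A)+\gamma\le \rbmd=H(A)+1-\hbmd,\qquad \hbmd=H(S|Y)+\sum_{j=1}^m H(B_j|Y). \label{eq:oldbmd}
\end{equation}
The rate $\rbmd$ is due to B\"ocherer~\cite{BochBMD}.
It is observed in~\cite{GAW} that a uniformly random linear code suffices.
Error exponents for related random ensembles are given in~\cite{BochPS,Amjad}.
Merhav and B\"ocherer~\cite{MB} later reached the constant-composition random coding exponent with shaped subsets of random linear codes.

Asymmetric input distributions were left open in~\cite{GAW}.
For unstructured sign-codes, the achievable rate follows from the state amplification theorem~\cite{KSC} if the amplitudes are regarded as a channel state.
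Linear schemes for asymmetric inputs include Gallager's many-to-one mapping~\cite[Sec.~6.2]{Gallager}, parity shaping~\cite{BLCS}, and the constructions in~\cite{MHU,Runge}.

\subsection{Achievable Rates with a Prescribed Code}
Shulman and Feder~\cite{SF} analyzed a fixed linear code under a random interleaver and a random offset, and we use the same two devices.
Their bound loses the largest exponent by which the weight distribution of the code exceeds that of a random code.
This exponent can be positive for a capacity-achieving code.
For instance, a direct sum of many shorter capacity-achieving codes has exponentially many words of small relative weight.

\c{S}a\c{s}o\u{g}lu~\cite{Sasoglu} used Mrs.\ Gerber's lemma~\cite{WZ} to show that the BSC is the least capable of the binary-input memoryless symmetric channels of a given capacity.
He deduced that polar codes designed for the BSC are good for all these channels under optimal decoding.
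This is the closest precursor of our result.
The comparison needs the code bits to pass through independent channels, which they do not in PAS: the bits of one label share an output, and the shaper couples different symbols.
For memoryless channels, one can restore independence by spreading several codewords over the bit levels and decoding them successively~\cite{WSK,Lego}.
Here, as in~\cite{BSS,GAW}, one codeword fills all bit levels.

\subsection{Our Contribution}
We strengthen the sign-coding theorems of~\cite{GAW} in three ways.
First, the FEC code may be any linear code, at a cost in rate of at most twice its BSC loss (Theorems~\ref{thm:smd} and~\ref{thm:bmd}).
No bound smaller than the BSC loss itself is possible (Theorem~\ref{thm:conv}).
If the code achieves the BSC capacity, the $(1-\gamma)n$ random parity checks of~\cite{GAW} are reduced to an arbitrarily small fraction of $n$.
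Second, for SMD the shaper and the channel are arbitrary (Theorem~\ref{thm:main}).
Such generality is routine for a fully random code~\cite{VH}; here it is obtained for a code that is known to work only on one memoryless channel.
Third, with Gallager's mapping, the same codes also serve asymmetric input distributions with $H(A)<I(X;Y)$ (Theorem~\ref{thm:asym}).

The achievability results all follow from Lemma~\ref{lem:mgl}, which to our knowledge is new.
Its proof is an interpolation argument, a method brought to coding theory in~\cite{MonLDPC}.
We borrow the adaptive choice of the interpolation path from~\cite{BM} and the decorrelation of a posterior by revealing a few random bits from~\cite{MonPin}.
The argument was also guided by the one-sided Hamilton--Jacobi bound of~\cite{DM}, whose role is played here by a random walk.

\section{Preliminaries}\label{sec:prelim}
\subsection{Channels and Labels}
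Each symbol is labeled by $m$ amplitude bits and $g$ sign bits.
Ordinary PAS has $g=1$.
For $g>1$, which is needed only for asymmetric inputs, the sign is a fixed function $\varphi(a,w)$ of the amplitude $a$ and the sign bits $w\in\F^g$.
We identify a block of $n$ symbols with its label $\ux\in\F^N$, where $N=(m+g)n$.
The label has $mn$ \emph{amplitude positions} and $gn$ \emph{sign positions}.
A \emph{channel} is any transition law from $\F^N$ to an output space.
A discrete memoryless channel (DMC) has a finite output alphabet and acts independently on the $n$ symbols, with the same law $p(y|x)$.

\subsection{The BSC Loss of a Linear Code}
\begin{definition}[BSC loss]
Let $\calC$ be a binary linear code of length $N$ and dimension $k$, and let $\uU$ be uniform on $\calC$.
The equivocation of $\calC$ on the BSC with crossover probability $\theta$ is
\begin{equation}
\Lambda_\theta=H(\uU|\uU+\uZ_\theta)=k+Nh(\theta)-H(\uU+\uZ_\theta). \label{eq:equiv}
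\end{equation}
The \emph{BSC loss} $\Lambda(\calC)$ is the value of $\Lambda_\theta$ at the Shannon limit $h(\theta)=1-k/N$.
A sequence of codes is \emph{BSC-optimal} if $\Lambda(\calC)=o(N)$.
\end{definition}

Adding independent noise decreases neither $\Lambda_\theta$ nor $H(\uU+\uZ_\theta)$.
Therefore,
\begin{equation}
0\le\Lambda_\theta-\Lambda_{\theta'}\le N\bigl(h(\theta)-h(\theta')\bigr)\qquad\text{for }\theta'\le\theta\le 1/2. \label{eq:mono}
\end{equation}
Suppose that the code bits can be decoded with average error rate $P_b$ on the BSC of capacity $k/N+\Delta$, where $\Delta\ge0$.
Then \eqref{eq:mono} and Fano's inequality give
\begin{equation}
\Lambda(\calC)\le N\bigl(\Delta+h(P_b)\bigr). \label{eq:gap}
\end{equation}
Hence, codes that achieve the BSC capacity, even if only in bit error rate, are BSC-optimal.
Examples at every limiting rate in $(0,1)$ are polar codes~\cite{Arikan} and Reed--Muller codes~\cite{RP}.
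Their lengths can be made divisible by $m+g$ by appending a bounded number of zeros, which changes $\Lambda(\calC)$ by $O(1)$.

\subsection{Interleaved Sums}
We use two standard results.
The first is Mrs.\ Gerber's lemma~\cite{WZ}: for $0\le r\le1/2$, the nondecreasing function
\begin{equation}
\mu_r(x)=h\bigl(r*h^{-1}(x)\bigr),\qquad 0\le x\le1, \label{eq:mu}
\end{equation}
is convex.
It is also $1$-Lipschitz, because $\mu_r(x)-x$ is convex, nonnegative, and zero at $x=1$.

The second is the bounded-differences inequality~\cite{McD}.
Let $F$ be a function of at most two uniform permutations of $N$ elements and at most $2N$ random bits, all independent.
If a transposition or a bit flip changes $F$ by at most $b$, then, for an absolute constant $c_0>0$ and all $s>0$,
\begin{equation}
\Pr\{|F-E[F]|\ge s\}\le2\exp\bigl(-c_0s^2/(Nb^2)\bigr). \label{eq:conc}
\end{equation}

The next two lemmas are proved in Appendix~A.

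\begin{lemma}[Mrs.\ Gerber's lemma for an interleaved sum]\label{lem:mgl}
For every $\eps>0$, there is an $N_0$ such that the following holds for all $N\ge N_0$ and $0\le\theta\le1/2$.
Let $\uV,\uU\in\F^N$ and the uniform permutation $\Pi$ be independent, and let $p(\uv)\le2^{-Nh(\theta)}$ for all $\uv$.
Then
\begin{equation}
H(\uV+\Pi\uU\,|\,\Pi)\ge H(\uZ_\theta+\uU)-\eps N. \label{eq:mgl}
\end{equation}
\end{lemma}

Thus, among all noise vectors of a given min-entropy, memoryless noise adds the least entropy to an interleaved vector, up to $o(N)$.
If $\uU$ has independent and identically distributed entries, \eqref{eq:mgl} follows from~\cite{WZ}.
Without $\Pi$ it is false, as one sees by taking $\uV$ and $\uU$ uniform on the same coordinate subspace of dimension $N/2$.

\begin{lemma}[Intersections with a coset]\label{lem:list}
For every $\eps>0$, there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$.
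Let $\calC\subseteq\F^N$ be a linear code, and let $\calL\subseteq\F^N$ be any set of size $2^{Nh(\theta)}$.
If $\uV$ is uniform on $\calL$ and $\Pi$ is an independent uniform permutation, then
\begin{equation}
\Pr\bigl\{\log|\calL\cap(\uV+\Pi\calC)|>\Lambda_\theta+\eps N\bigr\}\le2^{-cN}.
\end{equation}
\end{lemma}

\section{Sign-Coding Experiment with a Prescribed Code}\label{sec:setup}
\subsection{Sign-Coding Setup}
The message is uniform and consists of an index $m_a\in\{1,\dots,M_a\}$ and $n_1\ge0$ additional bits.
Fix a linear code $\calC$ of length $N$ and dimension $k\ge mn+n_1$, and put
\begin{equation}
t=k-mn-n_1. \label{eq:t}
\end{equation}
The rank of a set of coordinates is the rank of the corresponding columns of a generator matrix.
An information set is a set of $k$ coordinates of rank $k$.

\begin{definition}[Sign-code built on $\calC$]\label{def:code}
The encoder is chosen in four steps.
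\begin{enumerate}
\item \emph{Interleaver.}
Draw a uniform permutation $\Pi$.
Let $\calT$ be the set of coordinates that $\Pi$ sends to amplitude positions, and let $mn-d$ be its rank.
\item \emph{Systematic form.}
Extend a basis of $\calT$ to an information set.
This adds $k-mn+d$ coordinates, all outside $\calT$.
Let $\tau$ be a product of $d$ disjoint transpositions that exchanges $d$ of them with the coordinates of $\calT$ outside the basis.
The interleaver actually used is $\Pi'=\Pi\tau$.
The positions of the information set under $\Pi'$ include all amplitude positions.
\item \emph{Encoding.}
The amplitude positions hold the labels of the shaped sequence $\underline a(m_a)$.
Of the remaining positions of the information set, $n_1$ hold the additional message bits.
The last $t$ hold \emph{check bits}, obtained by applying a uniformly random binary matrix $G$ to the other $mn+n_1$ bits, listed in the coordinate order of $\calC$.
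These $k$ bits determine a word of $\Pi'\calC$.
\item \emph{Offset.}
A uniformly random vector is added to the $gn-n_1$ sign positions that do not hold message bits.
\end{enumerate}
All choices of coordinates in Steps 2 and 3 follow a fixed rule that depends only on $\calC$, $n_1$, and $\calT$.
The permutation, the matrix, and the offset are independent.
They are drawn once and are known to the receiver.
\end{definition}

For $g=1$, this is the sign-coding structure of~\cite[Def.~2]{GAW}, up to the location of the information signs.
Basic sign-coding is the case $n_1=0$.
We write $\oPe$ for the block error probability averaged over the message and the encoder.
If $\oPe\to0$, then all but a vanishing fraction of the encoders have vanishing error probability.

\subsection{Shaping Layer}
A \emph{shaper} is any one-to-one map from $\{1,\dots,M_a\}$ to $\calA^n$.
We speak of \emph{shapers for $p(a)$} if they use only amplitudes with $p(a)>0$, the empirical distribution of their output converges to $p(a)$ in probability, and $(1/n)\log M_a\to H(A)$.
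Constant-composition shapers are an example.

Throughout, $\uX$ is the transmitted label and $\uY$ is the channel output.
Because of the offset, the sign bits of $\uX$ are uniform and independent of $(m_a,\Pi,G)$.
Hence, $(\uX,\uY)$ is independent of $(\Pi,G)$, and its law depends only on the shaper and the channel.
The posterior $p(\ux|\uy)$ always refers to this law.

\subsection{Decoding Rules}
SMD selects the message whose label $\ux$ maximizes $p(\ux|\uy)$, with ties counted as errors.
This is maximum-likelihood decoding.

For BMD on a DMC with $g=1$, we use the rule of~\cite{GAW}.
It looks for a unique message whose sign sequence and $m$ amplitude-bit sequences are each weakly jointly $\delta$-typical with $\uy$, in the sense of~\cite[Sec.~7.6]{CT}.
The tests use the marginals $p(s,y)$ and $p(b_j,y)$, respectively.

\section{Achievable Information Rates of Sign-Coding}\label{sec:airs}
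In the asymptotic statements, $m$ and $g$ are fixed and $n$ tends to infinity along any set of integers.
We consider linear codes $\calC_n$ of length $N=(m+g)n$, and write
\begin{equation}
\rho=\lim\frac{N-k}{n},\qquad \lambda=\limsup\frac{\Lambda(\calC_n)}{n}
\end{equation}
for their redundancy and their BSC loss per symbol, assuming that the first limit exists.
The theorems are proved in Appendix~B.

\begin{definition}[Achievable rate]
Let the shapers satisfy $(1/n)\log M_a\to R_a$.
The rate $R=R_a+\gamma$ is \emph{achieved with the codes $\calC_n$} if the sign-codes of Definition~\ref{def:code} with $n_1=\lfloor\gamma n\rfloor$ have $\oPe\to0$.
\end{definition}

\subsection{Sign-Coding with Symbol-Metric Decoding}
\begin{theorem}[Any linear code, shaper, and channel]\label{thm:main}
For every $\eps>0$, there are $c>0$ and $N_0$, depending only on $\eps$, with the following property.
Let $\calC$ be a linear code of length $N\ge N_0$, and let the number of check bits satisfy
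\begin{equation}
t\ge2\Lambda(\calC)+2\eps N. \label{eq:tcond}
\end{equation}
Then, for every shaper and every channel, SMD gives
\begin{equation}
\oPe\le\Pr\bigl\{-\log p(\uX|\uY)\ge N-k+\eps N\bigr\}+2^{-cN}. \label{eq:main}
\end{equation}
\end{theorem}

The first term in \eqref{eq:main} is essentially the probability that the uncertainty left by the channel exceeds the redundancy of $\calC$.
The code enters the theorem only through $N$, $k$, and $\Lambda(\calC)$.

\begin{theorem}[Rates with SMD]\label{thm:smd}
Let $0\le\gamma<g-\rho-2\lambda$.
\begin{enumerate}
\item[(a)] The rate $R_a+\gamma$ is achieved with the codes $\calC_n$ and SMD whenever the shapers and channels satisfy
\begin{equation}
\Pr\{-\log p(\uX|\uY)>n(\rho+\delta)\}\to0\qquad\text{for every }\delta>0. \label{eq:spec}
\end{equation}
\item[(b)] For a DMC, $g=1$, and shapers for $p(a)$, condition \eqref{eq:spec} holds if $\rho\ge H(X|Y)$.
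In particular, codes with $\rho=H(X|Y)$ achieve every rate
\begin{equation}
H(A)\le R<I(X;Y)-2\lambda. \label{eq:newsmd}
\end{equation}
\end{enumerate}
\end{theorem}

For BSC-optimal codes, \eqref{eq:newsmd} is the range \eqref{eq:oldsmd} apart from its upper endpoint.
The number of check bits per symbol then tends to $I(X;Y)-R$, which can be made as small as desired.

\begin{example}
Consider the operating point of~\cite[Example~1]{GAW}: $4$-ary amplitude shift keying on the Gaussian channel at $9.74$~dB, with the rounded values $H(A)=0.9$ and $I(X;Y)=1.6$.
Here, $\rho=H(X|Y)=0.3$ and the FEC rate is $0.85$.
Reed--Muller codes of this limiting rate achieve every $R$ in $[0.9,1.6)$.
Now take codes of rate $0.85$ that are only known to have vanishing bit error rate on the BSC of capacity $0.86$.
By \eqref{eq:gap}, $\lambda\le0.02$, so they achieve every $R$ in $[0.9,1.56)$.
\end{example}

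\begin{theorem}[Asymmetric inputs]\label{thm:asym}
Consider a DMC, an arbitrary input distribution $p(s,a)$, and a rate $R$ with $H(A)\le R<I(X;Y)$.
There are an integer $g$, a sign map $\varphi$, and a number $\rho\in(0,g)$ such that every BSC-optimal sequence of redundancy $\rho$ achieves $R$ with SMD and shapers for $p(a)$.
\end{theorem}

This form of sign-coding therefore approaches the capacity of any DMC that has a capacity-achieving distribution with $H(A)$ below capacity.

\subsection{Sign-Coding with Bit-Metric Decoding}
\begin{theorem}[Rates with BMD]\label{thm:bmd}
Consider a DMC, $g=1$, and shapers for $p(a)$.
If $\rho\ge\hbmd$ and $0\le\gamma<1-\rho-2\lambda$, then $H(A)+\gamma$ is achieved with the codes $\calC_n$ and BMD, for every sufficiently small $\delta>0$.
In particular, codes with $\rho=\hbmd$ achieve every rate
\begin{equation}
H(A)\le R<\rbmd-2\lambda.
\end{equation}
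\end{theorem}

\subsection{Necessity of the BSC Loss}
\begin{theorem}[Converse]\label{thm:conv}
Let $g=1$ and $0<\rho<1$.
There is a DMC that has $H(X|Y)=\hbmd=\rho$ under uniform inputs and has the following property.
If codebooks of size $M_n$ have vanishing average error probability, and each lies in a coset of some interleaving of $\calC_n$, then
\begin{equation}
\liminf\frac1n\log M_n\le I(X;Y)-\lambda.
\end{equation}
\end{theorem}

Fix $g=1$ and $0<\rho<1$.
By Theorems~\ref{thm:smd} and~\ref{thm:conv}, a code sequence achieves all rates in $[H(A),I(X;Y))$, for all DMCs and amplitude distributions with $H(X|Y)=\rho$, \emph{if and only if} it is BSC-optimal.

\begin{remark}[The check bits]
The check bits cannot be omitted in general.
Appending an unconstrained coordinate to BSC-optimal codes keeps them BSC-optimal.
With $t=0$ and all amplitude sequences in use, that coordinate is unprotected, and the block error probability on the channel of Theorem~\ref{thm:conv} stays bounded away from zero.
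\end{remark}

\section{Conclusions}\label{sec:conc}
We derived AIRs for PAS built on a prescribed linear code, with a random interleaver, offset, and check bits.
The worst-case rate loss lies between one and two times the BSC loss of the code.
Within this construction, the rates known from random sign-coding are thus achieved on all DMCs exactly by the BSC-optimal codes.
For SMD, the guarantee extends to arbitrary shapers and to channels with memory.

Several questions remain.
The factor of two comes from the adjustment that makes the encoder systematic, and we do not know whether it is needed.
Our proof of Lemma~\ref{lem:mgl} gives no useful estimate of $N_0$.
Finally, the decoders search the whole codebook, and an efficient decoder for the BSC need not yield an efficient decoder for PAS.

\section*{Appendix A\\ Proofs of Lemmas~\ref{lem:mgl} and~\ref{lem:list}}

\subsection*{A. Proof of Lemma~\ref{lem:mgl}}
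We gradually replace observations of the sum of the two vectors by separate noisy observations of each.
The vector $\uU$ receives noise of level about $\theta$, while the noise levels for $\uV$ are chosen along the way.
At the end, Mrs.\ Gerber's lemma bounds the contribution of $\uV$, whichever levels were chosen.

Fix $\eta\le1/4$ such that $1/\eta$ is an even integer, and fix an integer $\kappa\ge2$.
Put
\[
\calR=\{\eta,2\eta,\dots,1/2\},\qquad \bar\theta=\max\{\theta,\eta\},\qquad K=\kappa^3,\qquad L=\lfloor N/K\rfloor.
\]
All $O(\cdot)$ and $o(\cdot)$ terms refer to $N\to\infty$ with $\eta$ and $\kappa$ fixed.
They are uniform in $\theta$ and in the law of $(\uV,\uU)$.
By concavity of $h$,
\begin{equation}
|h(a*b)-h(a*b')|\le h(\eta)\qquad\text{if }|b-b'|\le\eta. \label{eq:modulus}
\end{equation}

Let $\sigma,\sigma'$ be uniform permutations, independent of each other and of $(\uV,\uU)$.
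For $l=1,\dots,N$, \emph{slot} $l$ holds the bits $V_{\sigma(l)}$ and $U_{\sigma'(l)}$.
A slot is either unobserved or observed in one of the following ways, always with independent noise:
\begin{itemize}
\item \emph{Type $0$:} the sum of the two bits is observed through a BSC($\eta$).
\item \emph{Type $r\in\calR$:} the first bit is observed through a BSC($r$), and the second through a BSC($\bar\theta$).
\end{itemize}
A \emph{state} is a vector $z=(z_0,(z_r)_{r\in\calR})$ of nonnegative integers with sum $|z|\le K$.
The number of states does not depend on $N$.
We denote the unit vectors by $e_0$ and $e_r$.
Let $O_z$ be the observed bits when $z_0L$ slots have type $0$ and $z_rL$ slots have type $r$, for each $r\in\calR$.
Define
\begin{align}
F_z&=-\log p(O_z|\sigma,\sigma'), & H_z&=E[F_z],\nonumber\\
\Gamma_z&=H_z-L\sum_{r\in\calR}z_r\,h(\theta*r), & \Omega&=\sum_z E\bigl[|F_z-H_z|\bigr].
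\end{align}
The slots are exchangeable, so the joint law of $(\uV,\uU,F_z)$ does not depend on which slots are used.
We have $-N\le\Gamma_z\le2N$, and adding a unit vector to $z$ changes $\Gamma_z$ by at most $2L$.

Steps 1 and 2 hold for an \emph{arbitrary joint law} of $(\uV,\uU)$.
Independence and the bound on $p(\uv)$ are used only in Step~4.

\medskip\noindent\emph{Step 1: A local inequality.}
We show that, if $z_0\ge1$ and $|z|\le K-1$, then
\begin{equation}
\min_{r\in\calR}\Gamma_{z+e_r}+\Gamma_{z-e_0}\le2\Gamma_z+3Lh(\eta)+\Omega+o(N). \label{eq:local}
\end{equation}
At least $L$ slots are unobserved in state $z$.
Let $\calI$ and $\calJ$ be the sets of coordinates of $\uV$ and $\uU$ in the unobserved slots, and let $(i,j)$ be the coordinates in the first such slot.
Put $T=\lfloor\sqrt N\rfloor$, and draw $i_1,\dots,i_T$ independently and uniformly from $\calI$.
In this step, all entropies and mutual informations are also conditioned on $\sigma,\sigma',i_1,\dots,i_T$.

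By the chain rule,
\[
\sum_{\nu=0}^{T-1}I(U_j;V_{i_{\nu+1}}|O_z,V_{i_1},\dots,V_{i_\nu})\le1.
\]
Fix a $\nu$ for which the summand is at most $1/T$, and put $Q=(V_{i_1},\dots,V_{i_\nu})$.
Let $\calG$ consist of $O_z$, $Q$, the coordinates in the observed slots, and $i_1,\dots,i_\nu$.
Given $\calG$, the remaining index variables are independent of $(\uV,\uU)$, and both $(i,j)$ and $(i_{\nu+1},j)$ are uniform on $\calI\times\calJ$.
It follows that
\begin{equation}
I(V_i;U_j|O_z,Q)\le1/T. \label{eq:pin}
\end{equation}
For each fixed coordinate $a$, put $\alpha_a=\Pr\{V_a=1|\calG\}$ and $\beta_a=\Pr\{U_a=1|\calG\}$.

We first bound the effect of removing $L$ slots of type $0$:
\begin{align}
H_z-H_{z-e_0}&\ge L\,H(V_i+U_j|O_z,Q) \label{eq:back1}\\
&\ge L\,E[h(\alpha_i*\beta_j)]-o(N). \label{eq:back2}
\end{align}
Here:
\begin{itemize}
\item[\eqref{eq:back1}] follows by expanding the left side into $L$ terms by the chain rule.
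By exchangeability, the new slot in each term can be replaced by the unobserved slot holding $(i,j)$.
Conditioning on all of $(O_z,Q)$ and removing the noise of that slot can only lower its entropy.
\item[\eqref{eq:back2}] follows from \eqref{eq:pin} and Pinsker's inequality.
They show that the conditional probability of $V_i+U_j=1$ differs from $\alpha_i*\beta_j$ by at most $T^{-1/2}$ in mean, and $h$ is uniformly continuous.
\end{itemize}

Next, we choose a noise level as a function of $\calG$.
Let $\hat r$ minimize
\[
\psi(r)=E[h(\alpha_i*r)|\calG]-h(\theta*r)
\]
over $r\in\calR$.
Since $\psi(r)=\psi(1-r)$, \eqref{eq:modulus} gives $\psi(\hat r)\le\psi(b)+2h(\eta)$ for every $b\in[0,1]$.
Take $b=\beta_j$, and use that $i$ and $j$ are independent given $\calG$ and that $|\bar\theta-\theta|\le\eta$.
This yields
\begin{equation}
E\bigl[h(\alpha_i*\hat r)+h(\beta_j*\bar\theta)-h(\theta*\hat r)\bigr]\le E[h(\alpha_i*\beta_j)]+3h(\eta). \label{eq:choice}
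\end{equation}
For each $r\in\calR$, extend $O_z$ to $O_{z+e_r}$ by giving type $r$ to the first $L$ unobserved slots.
Then
\begin{align}
E[F_{z+e_{\hat r}}]&\le H(\hat r,O_{z+e_{\hat r}}) \label{eq:fwd1}\\
&\le H_z+T+L\,E\bigl[h(\alpha_i*\hat r)+h(\beta_j*\bar\theta)\bigr]. \label{eq:fwd2}
\end{align}
Here:
\begin{itemize}
\item[\eqref{eq:fwd1}] holds because, given the indices, the event $\{\hat r=r,\ O_{z+e_r}=o\}$ has probability at most $\Pr\{O_{z+e_r}=o\,|\,\sigma,\sigma'\}$.
\item[\eqref{eq:fwd2}] follows by first revealing $(O_z,Q)$, which has entropy at most $H_z+T$ and, together with the indices, determines $\hat r$.
Subadditivity is then applied to the $2L$ new bits.
\end{itemize}
By the definition of $\Omega$,
\[
\min_{r\in\calR}\bigl\{H_{z+e_r}-Lh(\theta*r)\bigr\}\le E\bigl[F_{z+e_{\hat r}}-Lh(\theta*\hat r)\bigr]+\Omega.
\]
By \eqref{eq:fwd2}, \eqref{eq:choice}, and \eqref{eq:back2}, the right side is at most $2H_z-H_{z-e_0}+3Lh(\eta)+\Omega+o(N)$.
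This proves \eqref{eq:local}.

\medskip\noindent\emph{Step 2: A random walk on the states.}
Start at $(K-\kappa^2)e_0$.
As long as $z_0\ge1$ and $|z|\le K-1$, toss a fair coin and move either to $z-e_0$ or to a state $z+e_r$ that attains the minimum in \eqref{eq:local}.
There are at most $K$ moves of each kind, so the walk stops at some state $z^*$ after at most $2K$ moves.
By \eqref{eq:local},
\[
E[\Gamma_{z^*}]\le\Gamma_{(K-\kappa^2)e_0}+3Nh(\eta)+K\Omega+o(N).
\]
The sum $|z|$ performs a stopped simple random walk, so $E[(|z^*|-K+\kappa^2)^2]\le2K$.
By Chebyshev's inequality, $K-2\kappa^2<|z^*|<K$ except with probability at most $2/\kappa$.
In that case, the walk stopped because $z_0^*=0$.
Adding fewer than $2\kappa^2$ unit vectors then leads to a state in
\[
\calZ=\{z: z_0=0,\ |z|=K\}
\]
and changes $\Gamma$ by at most $4N/\kappa$.
The exceptional event costs at most $3N\cdot2/\kappa$, and moving the starting point to $Ke_0$ costs at most $2N/\kappa$.
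Since $\Gamma_{Ke_0}=H_{Ke_0}$, we obtain
\begin{equation}
H_{Ke_0}\ge\min_{z\in\calZ}\Gamma_z-N\bigl(3h(\eta)+12/\kappa\bigr)-K\Omega-o(N). \label{eq:walk}
\end{equation}

\medskip\noindent\emph{Step 3: Removing $\Omega$.}
Let $f_z(\uv,\uu)=E[F_z|\uV=\uv,\uU=\uu]$.
The probability $p(O_z|\sigma,\sigma')$ is a mixture of products that have one factor in $[\eta,1]$ for each observed bit.
Hence, $0\le F_z\le2N\log(1/\eta)$.
For fixed $(\uv,\uu)$, a transposition in $\sigma$ or $\sigma'$, or a flip of one noise bit, alters at most two factors.
It thus changes $F_z$ by at most $2\log(1/\eta)$, and \eqref{eq:conc} gives
\begin{equation}
E\bigl[|F_z-f_z(\uV,\uU)|\bigr]=O(\sqrt N). \label{eq:fconc}
\end{equation}

Let $J$ be the vector with entries $J_z=\lfloor f_z(\uV,\uU)\rfloor$.
It is a function of $(\uV,\uU)$ with $H(J)=O(\log N)$.
Let $F_z^J$, $H_z^J$, and $\Omega^J$ be the quantities defined above for the conditional law of $(\uV,\uU)$ given $J$.
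Bayes' rule gives
\[
F_z-F_z^J=\log p(J|O_z,\sigma,\sigma')-\log p(J),
\]
so $E[|F_z-F_z^J|]\le2H(J)$.
Together with \eqref{eq:fconc}, this shows that $E[|F_z^J-J_z|]=O(\sqrt N)$.
Since $H_z^J=E[F_z^J|J]$, it follows that
\[
E\bigl[|H_z^J-f_z(\uV,\uU)|\bigr]=O(\sqrt N),\qquad E[\Omega^J]=O(\sqrt N).
\]
We apply \eqref{eq:walk} to each conditional law and average over $J$.
As $E[H^J_{Ke_0}]\le H_{Ke_0}$, the result is
\begin{equation}
H_{Ke_0}\ge E\Bigl[\min_{z\in\calZ}\Bigl\{f_z(\uV,\uU)-L\sum_{r\in\calR}z_rh(\theta*r)\Bigr\}\Bigr]-N\bigl(3h(\eta)+12/\kappa\bigr)-o(N). \label{eq:noomega}
\end{equation}

\medskip\noindent\emph{Step 4: The final states.}
For $z\in\calZ$, the independent vectors $\uV$ and $\uU$ are observed separately.
Therefore, $f_z(\uv,\uu)=f_z'(\uv)+f''(\uu)$, where the terms come from the two sets of observations and $f''$ does not depend on $z$.
Fewer than $K$ coordinates of $\uU$ are unobserved, so
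\begin{equation}
E[f''(\uU)]\ge H(\uU+\uZ_{\bar\theta})-K\ge H(\uU+\uZ_\theta)-K. \label{eq:upart}
\end{equation}
The minimizer in \eqref{eq:noomega} can be taken to be a function $\hat z$ of $\uV$ alone.
Fix a state $z$ with $w_z=\Pr\{\hat z=z\}>0$, and let $\uV'$ have the law of $\uV$ given $\hat z=z$.
The bound on $p(\uv)$ implies $H(\uV')\ge Nh(\theta)-\log(1/w_z)$.
Let $O'$ be the noisy observations of $\uV'$ in state $z$.
Then
\begin{align}
E[f'_z(\uV')]&\ge H(O'|\sigma) \label{eq:end1}\\
&\ge\sum_{a=1}^N\sum_{r\in\calR}\frac{z_rL}{N}\,\mu_r\bigl(H(V'_a|V'_1,\dots,V'_{a-1})\bigr) \label{eq:end2}\\
&\ge L\sum_{r\in\calR}z_r\,\mu_r\bigl(H(\uV')/N\bigr)
\ge L\sum_{r\in\calR}z_r\,h(\theta*r)-\log(1/w_z). \label{eq:end3}
\end{align}
Here:
\begin{itemize}
\item[\eqref{eq:end1}] holds because a cross-entropy is at least the entropy.
\item[\eqref{eq:end2}] follows from the chain rule in the natural order of the coordinates.
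We condition the observation of $V'_a$ further on $V'_1,\dots,V'_{a-1}$ and use the convexity of $\mu_r$.
Coordinate $a$ lies in a slot of type $r$ with probability $z_rL/N$.
\item[\eqref{eq:end3}] holds because $\mu_r$ is convex, nondecreasing, and $1$-Lipschitz, and $KL\le N$.
\end{itemize}
The average of $\log(1/w_z)$ is $H(\hat z)=O(1)$.
By \eqref{eq:upart} and \eqref{eq:end3}, the expectation in \eqref{eq:noomega} is thus at least $H(\uU+\uZ_\theta)-O(1)$.

Finally, $\Pi=\sigma(\sigma')^{-1}$ is uniform, and $O_{Ke_0}$ consists of coordinates of $\uV+\Pi\uU$ observed through a BSC($\eta$).
Hence, $H_{Ke_0}\le H(\uV+\Pi\uU|\Pi)+Nh(\eta)$, and
\[
H(\uV+\Pi\uU|\Pi)\ge H(\uU+\uZ_\theta)-N\bigl(4h(\eta)+12/\kappa\bigr)-o(N).
\]
Choosing $\eta$ and $\kappa$ with $4h(\eta)+12/\kappa<\eps$ completes the proof.

\subsection*{B. Proof of Lemma~\ref{lem:list}}
Choose $\eta\in(0,1/2)$ with $h(\eta)\le\eps/4$.
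Let $\uU$ be uniform on $\calC$ and independent of $(\uV,\Pi)$.
Let $p_\Pi$ be the law of $\uV+\Pi\uU+\uZ_\eta$ given $\Pi$.
This law is invariant under translation by $\Pi\calC$.
Put
\[
F=-\log p_\Pi(\uV+\uZ_\eta),\qquad f(\uv)=E[F|\uV=\uv].
\]
Each point of $\calL\cap(\uV+\Pi\calC)$ contributes at least $2^{-k}|\calL|^{-1}p(\uZ_\eta)$ to $p_\Pi(\uV+\uZ_\eta)$.
Therefore,
\begin{equation}
\log|\calL\cap(\uV+\Pi\calC)|\le k+Nh(\theta)-F-\log p(\uZ_\eta). \label{eq:listF}
\end{equation}

Consider the set $\calL'=\{\uv\in\calL:f(\uv)<H(\uU+\uZ_\theta)-\eps N/4\}$.
If it is not empty, write $|\calL'|=2^{Nh(\theta')}$ and let $\uV'$ be uniform on $\calL'$ and independent of the other variables.
For large $N$,
\begin{align}
H(\uU+\uZ_\theta)-\eps N/4>E[f(\uV')]&\ge H(\uV'+\Pi\uU+\uZ_\eta|\Pi) \label{eq:l21}\\
&\ge H(\uU+\uZ_{\theta'})-\eps N/8 \label{eq:l22}\\
&\ge H(\uU+\uZ_\theta)-\log\bigl(|\calL|/|\calL'|\bigr)-\eps N/8. \label{eq:l23}
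\end{align}
Here, \eqref{eq:l21} is the cross-entropy bound combined with the invariance of $p_\Pi$.
To obtain \eqref{eq:l22}, we removed $\uZ_\eta$ and applied Lemma~\ref{lem:mgl}, and \eqref{eq:l23} follows from \eqref{eq:equiv} and \eqref{eq:mono}.
We conclude that $\Pr\{\uV\in\calL'\}\le2^{-\eps N/8}$.

Given $\uV$, a transposition in $\Pi$ or a bit flip in $\uZ_\eta$ changes $F$ by at most $2\log(1/\eta)$.
By \eqref{eq:conc}, the inequalities
\[
F\ge f(\uV)-\eps N/4,\qquad -\log p(\uZ_\eta)\le\eps N/2
\]
fail with exponentially small probability, with an exponent that depends only on $\eps$.
If both hold and $\uV\notin\calL'$, then the right side of \eqref{eq:listF} is at most $\Lambda_\theta+\eps N$ by \eqref{eq:equiv}.
This proves the lemma.

\section*{Appendix B\\ Proofs of Theorems~\ref{thm:main}--\ref{thm:conv}}
Let $\calD$ be the linear subcode of $\Pi'\calC$ whose words satisfy the $t$ check equations of Definition~\ref{def:code}.
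The labels of any two messages differ by a word of $\calD$, and $\calD$ is independent of $(\uX,\uY)$.
For $\ux\in\calL\subseteq\F^N$, define
\[
q(\ux,\calL)=\Pr\bigl\{\calL\cap(\ux+\calD)\ne\{\ux\}\bigr\}.
\]
Both decoding rules are analyzed with the following lemma.

\begin{lemma}\label{lem:sep}
For every $\eps>0$, there are $c>0$ and $N_0$ such that, if $N\ge N_0$ and \eqref{eq:tcond} holds, then
\begin{equation}
\sum_{\ux\in\calL}q(\ux,\calL)\le2^{-cN}|\calL|\qquad\text{whenever }|\calL|\le2^{N-k+\eps N+1}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(\calC)$, and let $\uV$ be uniform on a nonempty $\calL$ and independent of the encoder.
We claim that each of the following fails with exponentially small probability:
\begin{align}
\log|\calL\cap(\uV+\Pi\calC)|&\le\Lambda+\eps N+1+\eps N/5, \label{eq:s1}\\
d&\le\Lambda+\eps N/5, \label{eq:s2}\\
\log|\calL\cap(\uV+\Pi'\calC)|&\le\log|\calL\cap(\uV+\Pi\calC)|+d+\eps N/5. \label{eq:s3}
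\end{align}
\begin{itemize}
\item[\eqref{eq:s1}] follows from Lemma~\ref{lem:list} with $\eps/5$ in place of $\eps$, and from \eqref{eq:mono}.
\item[\eqref{eq:s2}] follows by fixing $k$ positions that include the amplitude positions.
Let $\calL_0$ be the subspace of the $2^{N-k}$ words that vanish there.
These positions have rank at most $k-d$ in $\Pi\calC$.
Hence, $|\calL_0\cap(\uv+\Pi\calC)|=|\calL_0\cap\Pi\calC|\ge2^d$ for every $\uv\in\calL_0$, and we apply Lemma~\ref{lem:list} to $\calL_0$.
\item[\eqref{eq:s3}] follows by considering $\calC_0=\Pi\{\uc\in\calC:\tau\uc=\uc\}$, which is a subspace of both $\Pi\calC$ and $\Pi'\calC$ of codimension at most $d$.
A coset of $\Pi'\calC$ splits into at most $2^d$ cosets of $\calC_0$.
Those that hold less than a fraction $2^{-d-\eps N/5}$ of its points in $\calL$ together hold at most a fraction $2^{-\eps N/5}$.
If $\uV$ lies in none of these, then \eqref{eq:s3} holds.
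\end{itemize}
When all three inequalities hold, $\calL\cap(\uV+\Pi'\calC)$ has at most $2^{2\Lambda+8\eps N/5+1}$ points.
A given nonzero word of $\Pi'\calC$ lies in $\calD$ with probability at most $2^{-t}$ over $G$.
By \eqref{eq:tcond} and the union bound, $\calL\cap(\uV+\calD)$ then contains a second point with probability at most $2^{1-2\eps N/5}$.
\end{proof}

\subsection*{A. Proof of Theorem~\ref{thm:main}}
For an output $\uy$ and an integer $\ell\ge1$, let $\calL_\ell(\uy)=\{\ux:p(\ux|\uy)>2^{-\ell}\}$.
This set has fewer than $2^\ell$ points.
We say that $\ux$ has level $\ell$ if $2^{-\ell}<p(\ux|\uy)\le2^{1-\ell}$.
If the transmitted label $\ux$ has level $\ell$, an error requires a second point of $\calL_\ell(\uy)$ in $\ux+\calD$.

Outside the event in \eqref{eq:main}, the level is at most $N-k+\eps N+1$.
Given $\uY=\uy$, each such level contributes at most
\[
2^{1-\ell}\sum_{\ux\in\calL_\ell(\uy)}q\bigl(\ux,\calL_\ell(\uy)\bigr)\le2^{1-cN}
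\]
to the error probability, by Lemma~\ref{lem:sep}.
Summing over the $O(N)$ levels and decreasing $c$ gives \eqref{eq:main}.

\subsection*{B. Proof of Theorem~\ref{thm:smd}}
By \eqref{eq:t}, $t/n\to g-\rho-\gamma>2\lambda$.
Choose $\eps>0$ with $2\eps(m+g)<g-\rho-\gamma-2\lambda$.
Then \eqref{eq:tcond} holds for large $n$, and \eqref{eq:spec} makes the first term of \eqref{eq:main} vanish.
This proves (a).

For (b), let $\tilde p(\ux|\uy)=\prod_{i=1}^np(x_i|y_i)$, where the product runs over symbols and $p(x|y)$ is the single-letter posterior.
Given the amplitudes, the sign and output pairs of different symbols are independent.
The joint empirical distribution of $(\uX,\uY)$ therefore converges to $p(x,y)$ in probability, and it puts no mass outside the support of $p(x,y)$.
Hence, $-(1/n)\log\tilde p(\uX|\uY)\to H(X|Y)$ in probability.
Moreover,
\[
\Pr\bigl\{p(\uX|\uY)<2^{-\sqrt n}\,\tilde p(\uX|\uY)\bigr\}\le2^{-\sqrt n}\sum_{\uy}p(\uy)\sum_{\ux}\tilde p(\ux|\uy)=2^{-\sqrt n}.
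\]
Thus, \eqref{eq:spec} holds if $\rho\ge H(X|Y)$.
The range \eqref{eq:newsmd} follows from the identity in \eqref{eq:oldsmd}.

\subsection*{C. Proof of Theorem~\ref{thm:asym}}
By continuity, there are an integer $g$ and a conditional distribution $p'(s|a)$, with values that are multiples of $2^{-g}$, such that the input $p(a)p'(s|a)$ has mutual information $I'>R$.
Choose $\varphi$ so that $\varphi(a,W)$ has law $p'(\cdot|a)$ when $W$ is uniform on $\F^g$.
The map $\varphi$ followed by the channel is a DMC with input $(A,W)$, and
\[
H(A,W|Y)=H(A)+g-I'<g-\gamma,\qquad\text{where }\gamma=R-H(A).
\]
Choose $\rho$ strictly between $H(A,W|Y)$ and $g-\gamma$.
The proof of Theorem~\ref{thm:smd}(b), with $(A,W)$ in place of $X$, gives \eqref{eq:spec}.
Theorem~\ref{thm:smd}(a) with $\lambda=0$ completes the proof.

\subsection*{D. Proof of Theorem~\ref{thm:bmd}}
Choose $\eps$ as in the proof of Theorem~\ref{thm:smd}, and let $c$ be the constant of Lemma~\ref{lem:sep}.
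Let $\calL(\uy)\subseteq\F^N$ be the set of all labels that pass the $m+1$ tests of the decoder.
It is a product of $m+1$ conditionally typical sets, so~\cite[Thm.~15.2.2]{CT}
\begin{equation}
|\calL(\uy)|\le2^{n(\hbmd+2(m+1)\delta)}. \label{eq:bmdlist}
\end{equation}
Since $\rho\ge\hbmd$, Lemma~\ref{lem:sep} applies to $\calL(\uy)$ if $\delta\le\eps/4$ and $n$ is large.
The lemma controls an average over $\calL(\uy)$, whereas the transmitted label is not uniform on this set.
We bridge the difference by symmetry.

Consider the group of permutations of the $N$ positions that preserve the bit level of each position and the output letter of its symbol.
Each element $\xi$ of this group maps $\calL(\uy)$ to itself.
It also maps the set of amplitude positions to itself, so $\xi\Pi$ has the same law as $\Pi$ and gives the same set $\calT$.
By Definition~\ref{def:code}, $\xi\calD$ then has the same law as $\calD$.
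Consequently, $q(\cdot,\calL(\uy))$ is constant on each orbit $\mathcal O\subseteq\calL(\uy)$, and Lemma~\ref{lem:sep} gives
\begin{equation}
q(\ux,\calL(\uy))\le2^{-cN}\,|\calL(\uy)|/|\mathcal O|\qquad\text{for }\ux\in\mathcal O. \label{eq:orbit}
\end{equation}

The orbit of $\ux$ is the product of the conditional type classes of its $m+1$ bit sequences given $\uy$.
As in the proof of Theorem~\ref{thm:smd}, the joint empirical distribution of $(\uX,\uY)$ converges to $p(x,y)$ and stays within its support.
Hence, with probability tending to one, $\uX$ lies in $\calL(\uY)$ and its orbit has at least $2^{n(\hbmd-\delta)}$ points.
By \eqref{eq:bmdlist} and \eqref{eq:orbit},
\[
\oPe\le o(1)+2^{(2m+3)\delta n-cN}.
\]
This vanishes if also $\delta<c(m+1)/(2m+3)$, which proves the theorem.

\subsection*{E. Proof of Theorem~\ref{thm:conv}}
Let the channel send the $m+1$ label bits through independent BSCs with crossover probability $\theta$, where $(m+1)h(\theta)=\rho$.
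Under uniform inputs, $H(X|Y)=\hbmd=\rho$ and $I(X;Y)=m+1-\rho=\lim k/n$.

Let $\uV$ be uniform on a codebook contained in a coset of $\pi\calC_n$, for some permutation $\pi$.
Let $\uU$ be uniform on $\calC_n$ and independent of $\uV$.
Then $\uV+\pi\uU$ is uniform on that coset, so
\[
I(\uV;\uV+\uZ_\theta)\le H(\uV+\pi\uU+\uZ_\theta)-Nh(\theta)=H(\uU+\uZ_\theta)-Nh(\theta)=k-\Lambda_\theta.
\]
Since $Nh(\theta)=N-k+o(n)$, \eqref{eq:mono} gives $\Lambda_\theta=\Lambda(\calC_n)+o(n)$.
By Fano's inequality, $\log M_n\le k-\Lambda(\calC_n)+o(n)$.
Dividing by $n$ and taking the lower limit completes the proof.

\end{document}
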